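# How much mixing does multilevel splitting need? A sharp threshold for slow reversible kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** Multilevel splitting estimates a small probability $p$ by selecting particles above increasing levels and moving them $m$ times with a Markov kernel. We determine the worst-case number of particles needed as $p\to0$, for reversible kernels and $m$ above a constant. Let $\kappa$ be the number of relaxation times spent per unit of log-probability. With fixed levels, and up to an arbitrarily small error in the exponent, the answer is $\log(1/p)$ if $\kappa\ge1/2$, $(\log(1/p))^{1/(4\kappa-1)}$ if $1/4<\kappa<1/2$, and $p^{-(1-4\kappa)}$ if $\kappa<1/4$. Under a bounded density assumption, the algorithm with adaptive levels has the same threshold $1/4$ and the same exponent $1-4\kappa$. Below the threshold, in a one-dimensional example, it returns $p^{1/(4\sqrt\kappa-4\kappa)+o(1)}$ when the number of particles tends to infinity as $p^{-o(1)}$. We also locate the threshold, for every $m$, for a Gaussian half-space with fixed levels and suitably scaled autoregressive moves.

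**Keywords** Rare event · Multilevel splitting · Sequential Monte Carlo · Spectral gap · Phase transition

## 1 Introduction

Let $X$ have law $\mu$, let $\Phi$ be a score function, and suppose that $p=\mathbb P(\Phi(X)\ge L)$ is very small. Crude Monte Carlo needs about $1/p$ samples. Multilevel splitting, also called subset simulation (Au and Beck 2001), writes $p$ as a product of $n$ conditional probabilities equal to some $p_0$. At each level it keeps the successful members of a population of $N$ particles, replicates them, and moves them with a Markov kernel.

Cérou et al. (2012) analysed an idealized adaptive algorithm in which these moves produce an independent sample. Its relative variance is about $n(1-p_0)/(p_0N)$, so the number of particles need only be proportional to $\log(1/p)$. In practice they iterate a reversible kernel $m$ times, with $m=20$ in their experiments. For fixed $p$ and under regularity assumptions, this real algorithm is consistent as $N\to\infty$ whatever the value of $m$ (Cérou and Guyader 2016). More particles can therefore compensate for fewer moves. The question is how many more are needed when $p\to0$.

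We show that the answer has two transitions. If the kernels have relaxation time at most $t_{\rm rel}$, put
$$\kappa=\frac{m}{t_{\rm rel}\,\log(1/p_0)} .$$
For slow kernels, meaning that $m$ is large for the given $\kappa$, the worst case with fixed levels is as follows.

- For $\kappa\ge1/2$, the idealized order of magnitude is correct.
- For $1/4<\kappa<1/2$, the relative variance can be a power of $1/p$, and yet an explicit power of $\log(1/p)$ particles is enough.
- For $\kappa<1/4$, an explicit power of $1/p$ particles is necessary.

The last transition persists with adaptive levels. There the failure gives no warning: the population never dies, but the estimate is too small by a power of $p$.

Earlier non-asymptotic results give sufficient conditions. Cérou et al. (2011) obtain a variance linear in $n$ under a strong mixing assumption. The closest works are Eberle and Marinelli (2010, 2013) and Schweizer (2012), which derive $L^q$ bounds on Feynman-Kac propagators from spectral gaps and then control mean square errors. Schweizer's $L^2$ contraction condition reads $\kappa>1/2$ in our notation. Marion et al. (2023) and Le Fay et al. (2026) give finite-sample complexity bounds in terms of mixing times or spectral gaps. To our knowledge, neither the exact threshold nor the sample sizes for $\kappa<1/2$ were known. Mean square errors cannot locate this threshold, as the middle regime shows.

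Several ideas used here come from elsewhere. The differential inequality in Lemma 1 follows the method of Eberle and Marinelli, which we use for $q$ close to 1. That variance can overstate the required sample size was shown for importance sampling by Chatterjee and Diaconis (2018). Our lower bounds use size-biasing, as in Lyons et al. (1995). Underestimation by splitting is also known to result from badly shaped level sets (Glasserman et al. 1998), a cause which is absent from our one-dimensional example.

The three regimes are analogues of the fully pushed, semi-pushed and pulled fronts of population dynamics (Birzu et al. 2018; Tourniaire 2024). The wrong exponent of the adaptive algorithm is an instance of the velocity selection studied by Brunet and Derrida (1997) and Bérard and Gouéré (2010). Those works concern particular models on the line, whereas our upper bounds hold on any state space.

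Section 2 treats fixed levels and Section 3 adaptive levels. Section 4 considers the Gaussian kernel of Cérou et al. (2012). The proofs are in the Appendix.

## 2 The fixed-levels method

### 2.1 Assumptions and ingredients

Fix $p_0\in(0,1)$ and write $b=\log(1/p_0)$. Let $\mu$ be a probability measure on a standard Borel space $E$, and let
$$E=A_0\supset A_1\supset\dots\supset A_n,\qquad \mu(A_k)=p_0^k,\qquad p=p_0^n .$$
Denote by $\mu_k$ the law $\mu$ conditioned on $A_k$. For $k\ge1$, let $M_k$ be any $\mu_k$-reversible Markov kernel on $A_k$. Our only mixing assumption is
$$\|M_k^mf\|_{L^2(\mu_k)}\le e^{-\kappa b}\,\|f\|_{L^2(\mu_k)}\qquad\text{whenever }\mu_k(f)=0. \tag{G}$$
If $\lambda$ is the norm of $M_k$ on centred functions and $t_{\rm rel}=1/\log(1/\lambda)$, then (G) says that $m\ge\kappa\,b\,t_{\rm rel}$.

### 2.2 The algorithm

**Algorithm 1**

*Parameters.* The number $N$ of particles, the number $m$ of moves, the sets $A_k$.

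*Initialization.* Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\mu$. Set $\hat p_0=1$.

*Iterations.* For $k=1,\dots,n$:

1. The survivors are the particles $\xi_{k-1}^i$ lying in $A_k$. Multiply $\hat p_{k-1}$ by their proportion to get $\hat p_k$.
2. Replace each other particle, independently, by a copy of a uniformly chosen survivor.
3. Move all particles independently with $M_k^m$, which gives $\xi_k^1,\dots,\xi_k^N$.

*Output.* The estimates $\hat p_k$ of $\mu(A_k)$. If no particle survives, all remaining estimates are zero.

We write $Z_k=\hat p_k/\mu(A_k)$.

### 2.3 The number of particles

Define
$$N_c(n)=\begin{cases} n, & \kappa\ge1/2,\\ n^{1/(4\kappa-1)}, & 1/4<\kappa<1/2,\\ p^{-(1-4\kappa)}, & 0<\kappa<1/4.\end{cases}$$

**Theorem 1** *Let $\kappa>0$, $\kappa\ne1/4$, and $\delta\in(0,1)$. There is $m_0=m_0(p_0,\kappa,\delta)$ such that the following holds for every $m\ge m_0$, as $n\to\infty$.*

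*(i) If $N\ge N_c(n)^{1+\delta}$, then $\max_{k\le n}|Z_k-1|\to0$ in probability, uniformly over all models satisfying* (G).

*(ii) There are models satisfying* (G), *one for each $n$, such that $Z_n\to0$ in probability whenever $N\le N_c(n)^{1-\delta}$.*

The extremal models are built on the following example.

**The exponential model.** Let $E=[0,\infty)$, $\mu(dx)=e^{-x}dx$, $\Phi(x)=x$ and $A_k=[kb,\infty)$. At level $s$, a move from $x$ proposes
$$x-\sigma^2/2+\sigma W,\qquad W\sim\mathcal N(0,1),$$
and is rejected if the proposal is below $s$.

**Proposition 1** *This move is reversible for $\mu$ conditioned on $[s,\infty)$. There is an absolute constant $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, its norm on centred functions is at most $e^{-\sigma^2/8}$. Thus* (G) *holds with $\kappa=m\sigma^2/(8b)$.*

The example explains the constant $1/4$. Trace the ancestry of a typical point of $A_n$ backwards in time. By reversibility, it descends on average by $m\sigma^2/2=4\kappa b$ per generation, while the levels descend by $b$. When $\kappa<1/4$, the ancestor at time 0 lies at height about $(1-4\kappa)nb$, and the initial sample has to contain such a point.

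**Remarks**

1. In the exponential model with $1/4<\kappa<1/2$, one has $N\operatorname{Var}(Z_n)\ge p^{-c}$ for some $c>0$ and all large $n$. This is shown at the end of the proof of Theorem 1. The variance is therefore a misleading guide in this range.
2. The proof of (i) applies to any sequential Monte Carlo sampler with multinomial resampling and reversible kernels satisfying (G), provided $d\mu_k/d\mu_{k-1}\le e^b$. One replaces $e^b\mathbf 1_{A_k}$ by this density, $1/p$ by $e^{nb}$, and uses the norms of $L^q(\mu_k)$.
3. For $\kappa>1/2$, part (i) holds for all $m\ge1$, since Lemma 1 with $q=2$ is then immediate. We do not determine the worst-case threshold for small $m$, nor the behaviour at $\kappa=1/4$.

## 3 The adaptive method

### 3.1 The algorithm

Let $K$ be a $\mu$-reversible kernel. In this section kernels are indexed by the level. From a point of $\{\Phi\ge s\}$, the kernel $M_s$ proposes a move with $K$ and rejects it if it leaves this set. On $\{\Phi<s\}$ it is the identity.

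**Algorithm 2**

*Parameters.* $N$ and $m$, with $p_0N$ an integer.

*Initialization.* Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\mu$.

*Iterations.* For $k=1,2,\dots$:

1. The survivors are the $p_0N$ particles $\xi_{k-1}^i$ with highest scores, ties being broken by index. Let $\hat L_k$ be the highest score among the others.
2. Replace each other particle, independently, by a copy of a uniformly chosen survivor.
3. Move all particles independently with $M_{\hat L_k}^m$, which gives $\xi_k^1,\dots,\xi_k^N$.

*Output.* For the first $k$ with $\hat L_{k+1}\ge L$, return $\hat p=p_0^k\,\#\{i:\Phi(\xi_k^i)\ge L\}/N$. Set $\hat p=0$ if there is no such $k$.

### 3.2 Consistency and failure

We assume that $\Phi(X)$ is standard exponential, so that $p=e^{-L}$. Since the algorithm only compares scores, this is a mere normalization when the distribution function of $\Phi(X)$ is continuous and strictly increasing. We also assume that proposed scores have a bounded density: for some $D$ and all $x$, $s$ and $u>0$,
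$$K\big(x,\{y\ne x:\ s\le\Phi(y)<s+u\}\big)\le Du. \tag{R}$$

**Theorem 2** *Let $\kappa>0$, $\kappa\ne1/4$, and $\delta>0$. There are $c=c(\kappa)$ and $m_0=m_0(p_0,\kappa,\delta)$ with the following property. Suppose that $m\ge m_0$, that* (R) *holds, and that every $M_s$, $s>0$, satisfies* (G) *with respect to $\mu$ conditioned on $\{\Phi\ge s\}$. Then $\hat p/p\to1$ in probability as $p\to0$, provided that*
$$N\ge(\log(1/p))^{c}\quad\text{if }\kappa>1/4,\qquad\qquad N\ge p^{-(1-4\kappa)-\delta}\quad\text{if }\kappa<1/4 .$$

The exponential model satisfies (R), and it satisfies (G) when $\sigma\le\sigma_0$. The next result therefore shows that the threshold $1/4$ and the exponent $1-4\kappa$ cannot be improved.

**Theorem 3** *Run Algorithm 2 in the exponential model, with any $m$ and $\sigma$ such that $\kappa=m\sigma^2/(8b)<1/4$. Let $p\to0$ and $N\to\infty$.*

*(i) If $N\le p^{-c}$ with $c<1-4\kappa$, there is $\varepsilon>0$ such that $\mathbb P(\hat p\le p^{1+\varepsilon})\to1$.*

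*(ii) If $\log N=o(\log(1/p))$, then*
$$\frac{\log\hat p}{\log p}\longrightarrow\frac1{4\sqrt\kappa-4\kappa}>1\qquad\text{in probability.}$$

**Remarks**

1. For $\kappa=1/16$, part (ii) gives $\hat p=p^{4/3+o(1)}$. The idealized algorithm has a small positive bias (Cérou et al. 2012). Below the threshold, the real one errs in the opposite direction, which is the dangerous one for a false alarm probability.
2. The exponent $c$ in Theorem 2 is not optimized. We do not know whether the exponents of Theorem 1 for $\kappa>1/4$ remain valid with adaptive levels.

## 4 Tuning the Gaussian kernel

Let $\mu$ be the standard Gaussian law on $\mathbb R^d$ and let $A_k=\{x:\langle x,u\rangle\ge x_k\}$, where $u$ is a unit vector and $\mu(A_k)=p_0^k$. Let $M_k$ propose
$$\frac{x+\alpha_kW}{\sqrt{1+\alpha_k^2}},\qquad W\sim\mathcal N(0,I_d),\qquad \alpha_k^2=\frac{\sigma^2}{2kb},$$
and reject proposals outside $A_k$. This is the kernel of Cérou et al. (2012), with steps scaled to the typical overshoot $1/x_k$. Here no condition on $m$ is needed. We define $N_c$ using $\kappa=m\sigma^2/(8b)$.

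**Theorem 4** *Run Algorithm 1 in this model, with any $d$, any fixed $m\ge1$ and $\sigma>0$, and let $n\to\infty$.*

*(i) If $m\sigma^2>2\log(1/p_0)$ and $N\ge N_c(n)^{1+\delta}$ for some $\delta>0$, then $\max_{k\le n}|Z_k-1|\to0$ in probability.*

*(ii) If $m\sigma^2<2\log(1/p_0)$, then $Z_n\to0$ in probability whenever $\log N=o(n^{1-4\kappa})$. Moreover $\min_{k\le n}Z_k\to0$ in probability whenever $N\le p^{-c}$ with $c<\max_{0<t<1}(t^{4\kappa}-t)$.*

Thus reducing the step size to raise the acceptance rate can, at fixed $m$, make every polylogarithmic sample size insufficient.

## Appendix: Proofs

Let $\mathcal F_k$ be the history up to generation $k$ and $\eta_k$ the empirical measure of that generation. Put
$$\Pi_k=\mathbb E[\eta_k\mid\mathcal F_{k-1}],\qquad \Pi_0=\mu,\qquad \Delta_k=\eta_k-\Pi_k .$$
In both algorithms the particles of generation $k$ are independent given $\mathcal F_{k-1}$, and $\Pi_k$ is the law of a uniformly chosen survivor after $m$ moves. After an extinction in Algorithm 1 we may draw the particles independently from $\mu_k$, as $Z_k=0$ anyway.

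We write $q'=q/(q-1)$ and
$$\|f\|_{q,k}=\big(e^{kb}\mu(|f|^q)\big)^{1/q}.$$
Constants $C$ may change from line to line and do not depend on $n$, $N$ or $L$.

For Algorithm 1, let
$$Q_kf=e^b\mathbf 1_{A_k}M_k^mf,\qquad Q_{j,k}=Q_{j+1}\cdots Q_k,\qquad h_{j,k}=Q_{j,k}\mathbf 1_{A_k}.$$
We have $Z_k\Pi_k(f)=Z_{k-1}\eta_{k-1}(Q_kf)$ and $\mu_{k-1}(Q_kf)=\mu_k(f)$. This gives the usual identities
$$\mathbb E[Z_j\eta_j(f)]=\mu_j(f),\qquad \mathbb E[Z_k\mid\mathcal F_j]=Z_j\eta_j(h_{j,k}),\qquad Z_k-1=\sum_{j<k}Z_j\Delta_j(h_{j,k}). \tag{1}$$
By reversibility and induction,
$$h_{j,k}\,\mu_j=\mu_kM_k^mM_{k-1}^m\cdots M_{j+1}^m. \tag{2}$$
The right-hand side is the law of what we call the *backward chain* from $k$ to $j$.

**Lemma 1** *Let $1<q\le2$ and $\rho>\exp\{(b/q')(1-4\kappa/q)\}$. There is $m_0$, depending only on $q,\rho,\kappa,b$, with the following property. If $m\ge m_0$ and $M$ is reversible for a probability $\nu$ and satisfies* (G), *then for all $f\ge0$,*
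$$\|M^mf\|_{L^q(\nu)}\le\rho\,e^{-b/q'}\|f\|_{L^q(\nu)}+\nu(f).$$

*Proof* Let $\ell=\lfloor m/2\rfloor$ and $\mathcal L=\ell(I-M^2)$. The spectral gap of $\mathcal L$ is at least $\gamma=\ell(1-e^{-2\kappa b/m})$, which tends to $\kappa b$ as $m\to\infty$. Cauchy-Schwarz applied to $\int_y^xt^{q/2-1}dt$ gives the Stroock-Varopoulos inequality
$$(x-y)(x^{q-1}-y^{q-1})\ge\frac4{qq'}\,(x^{q/2}-y^{q/2})^2 .$$
By approximation we may take $f$ bounded and bounded away from 0. Put $f_t=e^{-t\mathcal L}f$ and $u(t)=\nu(f_t^q)$. Then
$$u'=-q\langle f_t^{q-1},\mathcal Lf_t\rangle\le-\frac4{q'}\langle f_t^{q/2},\mathcal Lf_t^{q/2}\rangle\le-\frac{4\gamma}{q'}\big(u-\nu(f)^q\big),$$
where the last step uses $\nu(f_t^{q/2})\le\nu(f)^{q/2}$. Hence
$$\|e^{-\mathcal L}f\|_q\le e^{-4\gamma/(qq')}\|f\|_q+\nu(f).$$
The operator $M^{2\ell}-e^{-\mathcal L}$ has norm at most 2 on $L^1$. On $L^2$ its norm is at most $\sup_{0\le z\le1}|z^\ell-e^{-\ell(1-z)}|\le1/\ell$. By Riesz-Thorin interpolation its norm on $L^q$ is at most $2\ell^{-2/q'}$, which tends to 0. A possible remaining factor $M$ is a contraction of $L^q$. □

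In Algorithm 1, Lemma 1 gives for $f\ge0$
$$\|Q_kf\|_{q,k-1}\le\rho\|f\|_{q,k}+e^b\|f\|_{1,k},\qquad \|Q_kf\|_{1,k-1}\le\|f\|_{1,k}. \tag{3}$$
Let $H_j=\max_{j\le k\le n}h_{j,k}$ and $\Sigma_n=\sum_{j<n}\mu_j(H_j^q)$.

**Lemma 2** *Let $1<q\le2$. Along any sequence of models with $N/(\Sigma_n^{1/(q-1)}\log n)\to\infty$, we have $\max_{k\le n}|Z_k-1|\to0$ in probability.*

*Proof* Choose $R$ with $\Sigma_nR^{1-q}\to0$ and $N/(R\log n)\to\infty$. Fix $\varepsilon\in(0,1)$ and put
$$U_k=\sum_{j<k}Z_j\mathbf 1_{\{Z_j\le2\}}\Delta_j(h_{j,k}).$$
If $\max_k|U_k|\le\varepsilon$, then (1) and induction give $Z_k-1=U_k$ for all $k$. Split $h_{j,k}$ according to whether $H_j>R$ or $H_j\le R$.

The first part of $U_k$ is bounded, for all $k$ at once, by $\sum_jZ_j(\eta_j+\Pi_j)(H_j\mathbf 1_{\{H_j>R\}})$. By (1), this variable has mean at most $2\Sigma_nR^{1-q}$.

Since $Z_j$ is $\mathcal F_{j-1}$-measurable, the second part is a martingale when particles are revealed one at a time. Its increments are at most $2R/N$ in absolute value. For every $k$, its predictable quadratic variation is at most
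$$V=\frac2N\sum_{j<n}Z_j\Pi_j(H_j^2\mathbf 1_{\{H_j\le R\}}),$$
and $\mathbb P(V>R/N)\le2\Sigma_nR^{1-q}$ by (1).

Freedman's (1975) inequality states that a martingale with increments bounded by $a$ exceeds $t$ in absolute value, while having predictable variation at most $v$, with probability at most $2\exp\{-t^2/(2v+2at/3)\}$. So the probability that $V\le R/N$ and that the second part exceeds $\varepsilon/2$ for some $k$ is at most $2n\exp\{-\varepsilon^2N/(12R)\}\to0$. □

**Lemma 3** *Let $1<q\le2$. Suppose that for some $B\ge1$ and $\rho<1$, all $j\le k$ and all $f\ge0$,*
$$\|Q_{j,k}f\|_{q,j}\le B\big(\rho^{k-j}\|f\|_{q,k}+\|f\|_{1,k}\big). \tag{4}$$
*Then $\Sigma_n\le Cn\log^2n$ for $n\ge2$, with $C$ depending only on $B,\rho,q$.*

*Proof* We have $\|h_{j,k}\|_{q,j}\le2B$. Choose an integer $w$ and $R\ge1$ with $B(\rho^w+R^{1-q})\le1/2$. If $f\ge0$ and $\|f\|_{q,i}\le a$, then $\|f\mathbf 1_{\{f>Ra\}}\|_{1,i}\le aR^{1-q}$. By (4),
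$$Q_{i-w,i}f\le Ra\,h_{i-w,i}+\tilde f,\qquad \tilde f\ge0,\quad\|\tilde f\|_{q,i-w}\le a/2 .$$
Let $i=j+w\lceil\log_2n\rceil$. For $i\le k\le n$, apply this bound $\lceil\log_2n\rceil$ times, starting from $f=h_{i,k}$ and continuing with the successive remainders. We get
$$h_{j,k}\le2BR\sum_{l=j}^{i\wedge n}h_{j,l}+f_k,\qquad f_k\ge0,\quad \|f_k\|_{q,j}\le2B/n .$$
For $k<i$ this holds with $f_k=0$. Bounding $\max_kf_k$ by $\sum_kf_k$ gives $\|H_j\|_{q,j}\le C\log n$. □

*Proof of Proposition 1* By translation we take $s=0$. Let $\lambda=e^{-\sigma^2/8}$ and let $G$ be the $\mathcal N(0,\sigma^2)$ density. The proposed increment has density $\lambda e^{-z/2}G(z)$. Reversibility follows from the symmetry of $e^{-(x+y)/2}G(y-x)$. The rejection probability is
$$r(x)=\lambda\int_x^\infty e^{z/2}G(z)\,dz .$$
Write $g=fe^{-x/2}$, and let integrals in $x$ and $y$ range over $[0,\infty)$. Since $G$ is positive definite,
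$$\langle f,Mf\rangle=\lambda\iint G(x-y)g(x)g(y)+\int rg^2\ge0 .$$
Moreover $\lambda\|f\|^2-\langle f,Mf\rangle=\lambda\big(\mathcal E(g)-\int Vg^2\big)$, where
$$\mathcal E(g)=\frac12\iint G(x-y)(g(x)-g(y))^2,\qquad V(x)=\int_x^\infty(e^{z/2}-1)G(z)\,dz .$$
For $\sigma\le1$ we have $V\le C\sigma e^{-i}$ on $I_i=[i\sigma,(i+1)\sigma)$. Let $g_i$ be the average of $g$ on $I_i$. As $G\ge1/(C\sigma)$ on $[-2\sigma,2\sigma]$,
$$\int_{I_i}(g-g_i)^2+\sigma(g_{i+1}-g_i)^2\le C\,\mathcal E(g).$$
If $g_0=0$, it follows that $\int_{I_i}g^2\le C(1+i)^2\mathcal E(g)$, and so $\int Vg^2\le C\sigma\mathcal E(g)$. All these constants are absolute.

For small $\sigma$, we thus have $\langle f,Mf\rangle\le\lambda\|f\|^2$ on the hyperplane $\{g_0=0\}$. If a centred $f$ violated this inequality, every non-zero combination of $f$ and 1 would violate it too. This is impossible, since one such combination lies in the hyperplane. □

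*Proof of Theorem 1* (i) Let $\kappa>1/4$. Take $q\in(1,\min(2,4\kappa))$ with
$$\frac1{q-1}<(1+\delta)\max\Big(1,\frac1{4\kappa-1}\Big).$$
Lemma 1 allows $\rho<1$, and iterating (3) gives (4). Lemmas 2 and 3 conclude.

Let $\kappa<1/4$. Choose $q$ close to 1, and then an admissible $\rho>1$, so that $q'\log\rho<(1+\delta)(1-4\kappa)b$. By (3), $\|h_{j,k}\|_{q,j}\le C\rho^n$. Hence $\Sigma_n\le Cn^3\rho^{nq}$, and Lemma 2 concludes. In both cases the argument applies to every sequence of models, which gives uniformity.

(ii) For $\kappa\ge1/2$, take $M_k(x,\cdot)=\mu_k$. Then $Z_n$ is a product of $n$ independent copies of $Y=\mathrm{Bin}(N,p_0)/(Np_0)$. Since $Y\le1/p_0$,
$$\mathbb E\sqrt Y=1-\tfrac12\mathbb E(\sqrt Y-1)^2\le1-\frac{\operatorname{Var}Y}{2(1+p_0^{-1/2})^2}\le1-\frac1{CN}.$$
So $\mathbb E\sqrt{Z_n}\to0$ when $N=o(n)$.

For $\kappa<1/2$, start from the exponential model with $\sigma^2=8\kappa b/m$, which is at most $\sigma_0^2$ for large $m$. A rejection leaves the chain above the rejected proposal, so the chain dominates the free walk with the same increments. The backward chain from $w$ to 0 therefore stochastically dominates
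$$Y_w\sim\mathcal N\big((1-4\kappa)bw,\ 8\kappa bw\big).$$
Let $\Gamma$ be the event that some initial particle lies in $[y,\infty)$. By (1) and (2),
$$\pi_0:=\mathbb P(\Gamma)\le Ne^{-y},\qquad \pi_1:=\mathbb E[Z_w\mathbf 1_\Gamma]\ge\mu(h_{0,w}\mathbf 1_{[y,\infty)})\ge\mathbb P(Y_w\ge y). \tag{5}$$
If $\kappa<1/4$, take $w=n$ and $y=(1-\delta/2)(1-4\kappa)bn$. Then $\mathbb P(\Gamma)\to0$ and $\mathbb E[Z_n\mathbf 1_{\Gamma^c}]=1-\pi_1\to0$, so $Z_n\to0$ in probability.

If $1/4<\kappa<1/2$, put $\beta=1-1/(4\kappa)$ and $y=(4\kappa-1)bw$. Then $\mathbb P(Y_w\ge y)=e^{-\beta y+o(y)}$. Choose $w$ so that $\beta y=(1-\delta/2)\log n+O(1)$. Since $(1-\beta)/\beta=1/(4\kappa-1)$, the bound on $N$ gives $\pi_0=o(\pi_1)$, while $\pi_1\ge n^{-1+\delta/2+o(1)}$. By Cauchy-Schwarz on $\Gamma$ and on $\Gamma^c$, for large $n$,
$$\mathbb E\sqrt{Z_w}\le\sqrt{\pi_0\pi_1}+\sqrt{(1-\pi_0)(1-\pi_1)}\le1-\tfrac12(\sqrt{\pi_1}-\sqrt{\pi_0})^2\le1-\pi_1/8 .$$
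Now replace $M_k(x,\cdot)$ by $\mu_k$ whenever $k$ is a multiple of $w$. This preserves (G). It makes $Z_n$ a product of independent factors of mean one, $\lfloor n/w\rfloor$ of which have the law of $Z_w$. Hence $\mathbb E\sqrt{Z_n}\le(1-\pi_1/8)^{\lfloor n/w\rfloor}\to0$.

For Remark 1 of Section 2, use the unmodified model with $w=n$ and $y=(4\kappa-1)bn$. By (1), (5) and Cauchy-Schwarz,
$$1+N\operatorname{Var}Z_n\ge\mu(h_{0,n}^2)\ge e^{(1-2\beta)y+o(y)},$$
and $\beta<1/2$. □

*Proof of Theorem 2* The kernels now depend on the particles through the levels. We control the sampling errors simultaneously for all level sequences close to $(kb)$, and then show by induction that the true levels stay close to this sequence. The particle system is defined for all $k$, regardless of the stopping rule.

*Step 1: parameters.* We use two exponents $1<q_1<q_2<2$.

- If $\kappa>1/4$, take $q_2<4\kappa$, apply Lemma 1 to each exponent with some $\rho<1$, and set $\rho_1=\rho_2=1$.
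- If $\kappa<1/4$, apply Lemma 1 to $q_i$ with a value $\rho_i>1$, specified in Step 3.

Let $n=\lceil L/b\rceil+1$, $\omega=1-1/q_1$, $\tau=n^{-1/\omega}$ and $I_k=[kb-\tau,kb+\tau)$. We take $L$ so large that $2\tau<b$.

*Step 2: bracketing the kernels.* Let $J=[s,s')\subset I_k$, and write $\mathbf 1_J$ for $\mathbf 1_{\{\Phi\in J\}}$. Let $K^\circ(x,dy)=\mathbf 1_{\{y\ne x\}}K(x,dy)$, and define the non-negative kernels
$$E_Jf=K^\circ(\mathbf 1_Jf)+\mathbf 1_JK^\circ f,\qquad M_J^-f=\mathbf 1_{\{\Phi\ge s'\}}\big(M_{s'}f-(K^\circ\mathbf 1_J)f\big).$$
For $t\in J$ and $f\ge0$, considering separately points with score above, in and below $J$ gives
$$M_J^-f\le M_tf\le(M_{s'}+E_J)f. \tag{6}$$
Put
$$Q_Jf=e^b\mathbf 1_{\{\Phi\ge s'\}}M_{s'}^mf,\qquad Q_J^-f=e^b(M_J^-)^mf,\qquad Q_J^+f=e^b\mathbf 1_{\{\Phi\ge s\}}(M_{s'}+E_J)^m(f\mathbf 1_{\{\Phi\ge s'\}}).$$
Define $\bar Q_k$ like $Q_{I_k}^+$, with $2E_{I_k}$ in place of $E_{I_k}$. If $\hat L_k\in J$, all survivors have score at least $s$, and all particles with score at least $s'$ survive. So for $f\ge0$ vanishing on $\{\Phi<kb+\tau\}$, (6) yields
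$$\eta_{k-1}(Q_J^-f)\le\Pi_k(f)\le\eta_{k-1}(Q_J^+f)\ \text{ on }\{\hat L_k\in J\},\qquad Q_J^\pm f\le\bar Q_kf. \tag{7}$$

By (R), the map $f\mapsto K^\circ(\mathbf 1_Jf)$ has norm at most $D|J|$ on $L^\infty$. It has norm at most 1 on $L^1(\mu)$, and its adjoint is $f\mapsto\mathbf 1_JK^\circ f$. By interpolation, $Q_J^\pm-Q_J$ has norm at most $C|J|^\omega$ from $\|\cdot\|_{q_i,k}$ to $\|\cdot\|_{q_i,k-1}$, for $i=1,2$. The same holds for $\bar Q_k-Q_{I_k}$ with $J=I_k$.

By Lemma 1, $Q_J$ satisfies (3) with $e^{b+\tau}$ in place of $e^b$. Therefore a product of $l\le n$ operators $Q_J$ at consecutive levels has norm at most $C\rho_i^l$ for the exponent $q_i$. Suppose that all its intervals have length at most $u\le2\tau$. Replacing its factors by $Q_J^\pm$ (or by $\bar Q_k$ when $J=I_k$) and expanding, we change the product by an operator of norm at most
$$C\rho_i^l\big((1+Cu^\omega)^l-1\big)\le Cnu^\omega\rho_i^l. \tag{8}$$
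As $nu^\omega\le2$, the perturbed products also have norm at most $C\rho_i^l$.

*Step 3: a uniform bound on sampling errors.* Partition each $I_k$ into the smallest number of equal half-open cells whose length $u$ satisfies $nu^\omega\rho_1^n\le\tau/n$. The test functions at generation $k$ are $\mathbf 1_{\{\Phi\ge z\}}$, for
$$z\in\{(k+1)b-\tau,\ (k+1)b+\tau,\ \max(L,kb+\tau)\}.$$
Let $\mathcal H_j$ consist of all functions $Q_{J_{j+1}}^\pm\cdots Q_{J_k}^\pm f$, where $j\le k\le n$, the sign is constant, $J_l$ is a cell of $I_l$, and $f$ is a test function at generation $k$. Then $\log|\mathcal H_j|\le Cn^2$. These functions vanish on $\{\Phi<jb+\tau\}$ and are dominated by
$$\bar H_j=\sum_{k=j}^n\bar Q_{j+1}\cdots\bar Q_k\mathbf 1_{\{\Phi\ge kb+\tau\}},\qquad\|\bar H_j\|_{q_i,j}\le Cn\rho_i^n .$$
The event $\Omega_j=\{\hat L_l\in I_l\text{ for }1\le l\le j\}$ belongs to $\mathcal F_{j-1}$. For $g\ge0$ vanishing on $\{\Phi<jb+\tau\}$, iterating (7) gives
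$$\mathbb E[\mathbf 1_{\Omega_j}\eta_j(g)]=\mathbb E[\mathbf 1_{\Omega_j}\Pi_j(g)]\le\mu(\bar Q_1\cdots\bar Q_jg)\le C\rho_1^n\|g\|_{q_1,j}. \tag{9}$$

Split each $h\in\mathcal H_j$ according to whether $\bar H_j>R$. For the part where $\bar H_j>R$, use (9) and
$$\|\bar H_j\mathbf 1_{\{\bar H_j>R\}}\|_{q_1,j}\le\|\bar H_j\|_{q_2,j}^{q_2/q_1}R^{1-q_2/q_1}.$$
For the other part, use symmetrization for independent variables (van der Vaart and Wellner 1996, Section 2.3) and Hoeffding's bound for a maximum of Rademacher sums. They give
$$\mathbb E\Big[\max_{h\in\mathcal H_j}|\Delta_j(h\mathbf 1_{\{\bar H_j\le R\}})|\ \Big|\ \mathcal F_{j-1}\Big]\le C\sqrt{\log(2|\mathcal H_j|)\,R\,\Pi_j(\bar H_j)/N}.$$
Applying (9) once more, the variable $\mathcal D=\sum_{j\le n}\mathbf 1_{\Omega_j}\max_{h\in\mathcal H_j}|\Delta_j(h)|$ satisfies
$$\mathbb E\mathcal D\le Cn^3\rho_1^n\Big(\rho_2^{nq_2/q_1}R^{1-q_2/q_1}+\sqrt{R/N}\Big).$$

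If $\kappa>1/4$, take $R=\sqrt N$. Then $\mathbb E\mathcal D=o(\tau/n)$ for $N\ge L^c$, with $c$ depending only on $q_1,q_2$.

If $\kappa<1/4$, a suitable $R$ makes $\mathbb E\mathcal D$ exponentially small as soon as
$$\liminf\frac{\log N}n>2\log\rho_1+\frac{q_1\log\rho_1+q_2\log\rho_2}{q_2-q_1}.$$
As $q_1\downarrow1$, Lemma 1 allows $\rho_1\downarrow1$, and the right-hand side tends to $q_2'\log\rho_2$. This can be made arbitrarily close to $(1-4\kappa)b$ by the choice of $q_2$ and $\rho_2$. We fix the four parameters so that the right-hand side is below $(1-4\kappa+\delta)b$.

In both cases, $\mathbb P(\mathcal D\le\tau/n)\to1$.

*Step 4: induction on the levels.* Work on $\{\mathcal D\le\tau/n\}$ and suppose that $\Omega_k$ holds, with $k\le n$. For $l\le k$, let $J_l$ be the cell containing $\hat L_l$. Telescoping with (7) gives, for each test function $f=\mathbf 1_{\{\Phi\ge z\}}$,
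$$\mu(Q_{J_1}^-\cdots Q_{J_k}^-f)-\mathcal D\le\eta_k(f)\le\mu(Q_{J_1}^+\cdots Q_{J_k}^+f)+\mathcal D .$$
By invariance, $\mu(Q_{J_1}\cdots Q_{J_k}f)=e^{kb-z}$ exactly, whichever cells occur. Hence (8) gives
$$|\eta_k(\Phi\ge z)-e^{kb-z}|\le C\tau/n. \tag{10}$$
For large $n$, the proportion of particles with score at least $(k+1)b-\tau$ is thus greater than $p_0$. The proportion with score at least $(k+1)b+\tau$ is smaller than $p_0$. So $\Omega_{k+1}$ holds, and by induction $\Omega_n$ holds.

The algorithm therefore stops at some $k<n$ with $kb-\tau<L<(k+1)b+\tau$. If $L\ge kb+\tau$, then (10) with $z=L$ gives $\hat p/p=1+o(1)$. Otherwise $|L-kb|<\tau$ and $\eta_k(\Phi\ge kb+\tau)\le\eta_k(\Phi\ge L)\le1$, and (10) gives the same conclusion. □

*Proof of Theorem 3* Write $Q_sf=e^b\mathbf 1_{[s,\infty)}M_s^mf$, and define $Q'_s$ likewise with $(s,\infty)$. For all $f\ge0$,
$$\eta_{k-1}(Q'_{\hat L_k}f)\le\Pi_k(f)\le\eta_{k-1}(Q_{\hat L_k}f).$$
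Let $e_k=\sup_y|\Delta_k([y,\infty))|$. Symmetrizing, ordering the particles and applying Doob's inequality gives $\mathbb E[e_k^2\mid\mathcal F_{k-1}]\le16/N$. Also $|\Delta_k(h)|$ is at most $e_k$ times the total variation of $h$.

The operators $Q_s,Q'_s$ are built from Gaussian convolutions and multiplications by bounded monotone functions. They therefore multiply the norm "supremum plus total variation" by at most a constant, uniformly in $s$. Telescoping from $\eta_{k+j}(1)=1$, we obtain for $1\le j\le w$
$$1\le\eta_k(Q_{\hat L_{k+1}}\cdots Q_{\hat L_{k+j}}1)+C_w\sum_{i=1}^je_{k+i}, \tag{11}$$
$$1\ge\Pi_k(Q'_{\hat L_{k+1}}\cdots Q'_{\hat L_{k+w}}1)-C_w\sum_{i=0}^we_{k+i}. \tag{12}$$
Below, only the constants $C_w$ depend on $w$.

*Upper bound on the levels.* Fix $\theta>1$. Put
$$\chi=e^{\sigma^2\theta(\theta-1)/2},\qquad g=b+m\log\chi=b\big(1+4\kappa\theta(\theta-1)\big).$$
The function $\varphi(x)=e^{-(\theta-1)x}$ is decreasing, so comparison with the free walk gives $M_s\varphi\le\chi\varphi$ on $[s,\infty)$.

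For $f\ge0$, let $a_1(f)=\mu(\varphi f)$ and $a_\infty(f)=\sup_xe^{-\theta x}f(x)$. Consider one step $f\mapsto\mathbf 1_{[s,\infty)}M_sf$. By reversibility it multiplies $a_1$ by at most $\chi$. It increases $a_\infty$ by at most $Ca_1(f)$, because the proposal density from $x$ to $y$ is at most $Ce^{\theta(x-y)}$. Starting from $\mathbf 1_{[s_j,\infty)}$, we conclude that
$$Q_{s_1}\cdots Q_{s_j}1(x)\le Cj\,e^{gj}e^{\theta(x-s_j)} .$$
Let $\Lambda_k=\int e^{\theta x}\eta_k(dx)$. By the definition of the levels, $e^{\theta\hat L_k}\le e^b\Lambda_{k-1}$. Multiplying (11) by $e^{\theta\hat L_{k+j}}$ gives
$$e^{\theta\hat L_{k+j}}\le Cj\,e^{gj}\Lambda_k+C_w\Lambda_{k+j-1}\sum_{i=1}^je_{k+i}. \tag{13}$$
The rejection probability $r(x-s)$ has Gaussian decay, so $M_s(e^{\theta\,\cdot})(x)\le\chi e^{\theta x}+Ce^{\theta s}$ for $x\ge s$. Hence
$$\mathbb E[\Lambda_k\mid\mathcal F_{k-1}]\le e^g\Lambda_{k-1}+Ce^{\theta\hat L_k}. \tag{14}$$
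The conditional variance of $\Lambda_k$ is at most $CN^{-2}\sum_ie^{2\theta\xi_{k-1}^i}\le C\Lambda_{k-1}^2$. Thus $\mathbb E[\Lambda_k^2\mid\mathcal F_{k-1}]\le C\Lambda_{k-1}^2$. Iterate (14), insert (13), and apply Cauchy-Schwarz to the error terms. This yields
$$\mathbb E[\Lambda_{k+w}\mid\mathcal F_k]\le\big(Cw^2e^{gw}+C_wN^{-1/2}\big)\Lambda_k .$$
Given $\varepsilon>0$, the factor on the right is at most $e^{(g+\varepsilon)w}$ if we take first $w$ and then $N$ large. So $\mathbb E[e^{\theta\hat L_k}\mid\mathcal F_0]\le C_we^{(g+\varepsilon)k}\Lambda_0$ for all $k$.

For $0<t<1/\theta$ we have $\mathbb E\Lambda_0^t\le CN^{1-t}$, so $\mathbb P(\Lambda_0\le N^{\theta-1+\varepsilon})\to1$. If $\log N\le cL+o(L)$ and $k=O(L)$, it follows that
$$\theta\hat L_k\le gk+(\theta-1)cL+o_{\mathbb P}(L).$$
Since $\hat L_k<L$ implies $\hat p\le e^{-kb}$, we obtain
$$\frac{\log\hat p}{\log p}\ge\frac{\theta-c(\theta-1)}{1+4\kappa\theta(\theta-1)}-o_{\mathbb P}(1).$$
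The fraction equals 1 at $\theta=1$, with derivative $1-c-4\kappa$. This proves (i). Taking $c=0$ and $\theta=1/(2\sqrt\kappa)$ gives one inequality in (ii).

*Lower bound on the levels.* The argument adapts an idea used by Bérard and Gouéré (2010): a barrier that advances too slowly would let the population grow. Fix $0<v<b(4\sqrt\kappa-4\kappa)$. Let $(S_j)$ be the free walk observed every $m$ moves, whose increments are $\mathcal N(-4\kappa b,8\kappa b)$. If $S_w\ge wv$, some cyclic shift of the increments has $S_j\ge jv$ for all $j\le w$. Hence
$$e^{bw}\,\mathbb P(S_j\ge jv\text{ for all }j\le w)\ge\frac{e^{bw}}w\mathbb P(S_w\ge wv)=\exp\Big\{w\Big(b-\frac{(v+4\kappa b)^2}{16\kappa b}\Big)+o(w)\Big\}.$$
The rate is positive, so we can fix $w$ for which the left-hand side is at least 2.

Call $k\ge1$ *slow* if $\hat L_{k+j}<\hat L_k+jv$ for all $1\le j\le w$. The survivors at step $k$ lie in $[\hat L_k,\infty)$, and for any given levels the chain with rejections dominates the free walk. So if $k$ is slow, the first term on the right of (12) is at least 2. It follows that $\mathbb P(k\text{ is slow})\le C_w/N$.

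The levels are non-decreasing. From an index which is not slow, they advance at average speed at least $v$ over some stretch of at most $w$ steps. Concatenating such stretches gives
$$\hat L_k\ge v\big(k-w-1-\#\{\text{slow indices}\le k\}\big)=vk-o_{\mathbb P}(k).$$
Finally, $\hat L_k\ge L$ implies $\hat p\ge e^{-kb}$. Thus $\log\hat p/\log p\le b/v+o_{\mathbb P}(1)$. Letting $v$ increase to $b(4\sqrt\kappa-4\kappa)$ completes (ii). □

*Proof of Theorem 4* Projecting on $u$, we may take $d=1$. Let $\phi$ be the standard Gaussian density. Gaussian tail estimates give $x_k\sim\sqrt{2kb}$ and $x_k(x_{k+1}-x_k)\to b$, so that $\alpha_kx_k\to\sigma$. They also give $\phi(x_k)\ge x_ke^{-kb}$.

(i) By Lemmas 2 and 3, it suffices to prove (4) for each $q\in(1,\min(2,4\kappa))$. Let $K_k$ be the proposal kernel and $r_k$ the rejection probability. Then $Q_k=e^b(U_k+V_k)^m$, where
$$U_kf=\mathbf 1_{A_k}K_k(\mathbf 1_{A_k}f),\qquad V_kf=\mathbf 1_{A_k}r_kf .$$
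Both operators are self-adjoint, and both are contractions of $L^1(\mu)$ and $L^q(\mu)$. For large $k$ and $z\ge0$,
$$r_k(x_k+\alpha_kz)\le\mathbb P(W>z-\alpha_kx_k/2)\le Ce^{-z^2/4}. \tag{15}$$
Fix an integer $\ell$ and expand $Q_{k-\ell,k}$ into words in the letters $U$ and $V$. We bound each term from $\|\cdot\|_{q,k}$ to $\|\cdot\|_{q,k-\ell}$ as $k\to\infty$.

*Only $U$.* Nelson's (1973) inequality states that $\|K_kf\|_{L^{\tilde q}(\mu)}\le\|f\|_{L^q(\mu)}$ for $\tilde q=1+(q-1)(1+\alpha_k^2)$. By Hölder's inequality, the norm of $U_k$ on $L^q(\mu)$ is at most $e^{-kb(1/q-1/\tilde q)}$, which tends to $e^{-\sigma^2/(2qq')}$. This term therefore has norm at most $\exp\{\ell(b/q')(1-4\kappa/q)\}+o(1)$.

*Only $V$.* This term has norm at most $e^{\ell b}r_{k-\ell+1}(x_k)$. By (15), that is at most $C\exp\{\ell b-(\ell-1)^2b^2/(4\sigma^2)\}+o(1)$, with $C$ independent of $\ell$.

*Mixed words.* Each contains a factor $V_iU_{i'}$ or $U_{i'}V_i$ with $|i-i'|\le1$. The proposal has Lebesgue density at most $C/\alpha_i$. By reversibility and (15), for $f\ge0$ and $x=x_i+\alpha_iz$ with $z\ge0$,
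$$V_iU_{i'}f(x)\le\frac{C\,r_i(x)}{\alpha_i\phi(x)}\,\mu(f)\le Ce^{-z^2/4+\alpha_ix_iz+\alpha_i^2z^2/2}\,\|f\|_{1,i}\le C\|f\|_{1,i}.$$
The adjoint $U_{i'}V_i$ obeys the same bound from $L^1$ to $L^\infty$. Both images are supported in $A_{i-1}$. So the mixed words contribute at most $C_\ell\|f\|_{1,k}$.

Taking first $\ell$ and then $k_0$ large, we get for all $k\ge k_0$
$$\|Q_{k-\ell,k}f\|_{q,k-\ell}\le\tfrac12\|f\|_{q,k}+C_\ell\|f\|_{1,k}.$$
Each single $Q_k$ has norm at most $e^b$ for the exponent $q$, and at most 1 for the exponent 1. Iteration gives (4).

(ii) The proposal is increasing in $x$, and a rejection leaves the chain above the proposal. The backward chain from $n$ to $j$ therefore dominates the same chain without rejections. For large $n$ it thus dominates a Gaussian variable with variance at most 1 and mean
$$x_n\prod_{k=j+1}^n(1+\alpha_k^2)^{-m/2}\ge x_n\exp\Big(-2\kappa\sum_{k=j+1}^n\frac1k\Big).$$
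For $j=0$, this mean is at least a constant multiple of $n^{1/2-2\kappa}$. Apply (5) with $y$ equal to half of that lower bound and with the Gaussian tail in place of $e^{-y}$. This shows that $Z_n\to0$ when $\log N=o(n^{1-4\kappa})$.

For the last assertion, choose $t\in(0,1)$ and $\varepsilon\in(0,1)$ with $c<(1-\varepsilon)^2t^{4\kappa}-t$. Let
$$j=\lfloor tn\rfloor,\qquad B=\big[(1-\varepsilon)t^{2\kappa}\sqrt{2nb},\ \infty\big).$$
Then $N\mu_j(B)\to0$, and (2) gives $\mu_j(h_{j,n}\mathbf 1_{B^c})\to0$. Let $\Gamma$ be the event that some particle of generation $j$ lies in $B$. By (1),
$$\mathbb E[Z_j\mathbf 1_\Gamma]\le N\mu_j(B),\qquad \mathbb E[Z_n\mathbf 1_{\Gamma^c}]\le\mu_j(h_{j,n}\mathbf 1_{B^c}).$$
Hence $\mathbb E\min(Z_j,Z_n)\to0$. □
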